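# Gaussian-Smoothed Transport Plans: The Sharp Threshold for Recovering Monge's Map

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaussian smoothing makes the 1-Wasserstein distance statistically tractable. We determine how much smoothing is needed to recover the transport itself. Take two distinct laws on $\mathbb R^d$, $d\ge2$, with bounded densities and finite $d$-th moments. Draw $n$ samples from each and smooth them at level $\sigma_n\to0$. We prove that the resulting optimal plans recover the monotone Monge map if and only if $n\sigma_n^{d-1}\to\infty$. Above this threshold, the whole set of optimal plans converges, the monotone map converges in measure, and the transport density converges in $L^1$. At or below it, no limit of optimal plans is induced by a map. Since the exponent is $d-1$ rather than $d$, the transport is recovered even when the smoothed samples are asymptotically singular to the true laws.

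## 1 Introduction

The 1-Wasserstein distance between probability measures $\mu,\nu$ on $\mathbb R^d$ is
$$\mathsf W_1(\mu,\nu)=\min_{\pi\in\Pi(\mu,\nu)}\int|x-y|\,d\pi(x,y),$$
where $\Pi(\mu,\nu)$ is the set of couplings. The set $\mathcal O(\mu,\nu)$ of minimizers is usually infinite: optimality determines the lines along which mass travels, but not the matching on each line. When $\mu$ and $\nu$ have densities, the canonical choice preserves the order on every line. It is induced by the *monotone Monge map* [3, 4, 5]. A second canonical object is the *transport density*, which records how much mass passes through each point.

Goldfeld and Greenewald [1] studied the Gaussian-smoothed distance $\mathsf W_1(\mu*\mathcal N_\sigma,\nu*\mathcal N_\sigma)$, where $\mathcal N_\sigma=\mathcal N(0,\sigma^2\mathrm I)$. It is a metric, and for subgaussian laws it can be estimated at rate $n^{-1/2}$ [1, 2]. They also considered optimizers. The proof of [1, Thm. 4] shows that cluster points of smoothed optimal plans, as $\sigma\to0$, belong to $\mathcal O(\mu,\nu)$. This leaves open which plans arise, and whether they can be recovered from samples.

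For the quadratic cost, consistency follows from uniqueness of the optimal plan, and minimax rates are known [9]. The distance cost behaves differently. Santambrogio [7] asked whether the monotone plan is stable under weak convergence of the marginals, and Gwozdz [8] showed that it is not. One can force a selection by changing the objective. A vanishing strictly convex perturbation selects the monotone map [3, 5], while a vanishing entropic penalty selects a plan that splits mass [10, 11]. Smoothing keeps the objective and changes the marginals, so these results do not apply to it.

**Contributions.** Let $\hat\mu_n,\hat\nu_n$ be empirical measures and let $\sigma_n\to0$. Under a mild integrability condition on the densities of $\mu\ne\nu$, our main result (Theorem 2) is that
$$\text{the monotone plan of }(\hat\mu_n*\mathcal N_{\sigma_n},\,\hat\nu_n*\mathcal N_{\sigma_n})\text{ is consistent}\iff n\sigma_n^{d-1}\to\infty .$$
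The same condition characterizes convergence of the entire set of optimal plans. The densities may be discontinuous, and their supports may overlap or be unbounded.

By Devroye's theorem [12], the smoothed empirical densities converge in $L^1$ only if $n\sigma_n^d\to\infty$. No stability theorem in total variation can therefore reach the threshold. We prove stability under a weaker notion of convergence, which tests densities on bundles of line segments (Theorem 1). The exponent then has a simple meaning: a *tube* of radius $\sigma_n$ must contain many samples, while a ball of that radius may be empty.

The main step is to show that the second derivatives of the Kantorovich potentials do not oscillate. De Philippis and Figalli [13] proved a statement of this kind for the quadratic cost and strongly convergent densities. Our argument combines mass balance on transport rays with the Alexandrov–Bakelman–Pucci contact argument, in the form of Jensen's lemma [15]. The use of truncated determinants to rule out oscillations goes back to Šverák [14].

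## 2 Notation and Preliminaries

Throughout, $d\ge2$ and $m=d-1$. We write $\mathbb B_L$ for the closed centered ball of radius $L$, $|E|$ for Lebesgue measure, and $\varphi_\sigma$ for the density of $\mathcal N_\sigma$. Plans are compared in $\mathsf W_1$ on $\mathbb R^{2d}$. If their marginals converge in $\mathsf W_1$, then plans are precompact, and their weak and $\mathsf W_1$ convergence agree.

For a symmetric matrix $H$, set
$$J_H(t)=\det(\mathrm I+tH),\qquad H^{(t)}=H(\mathrm I+tH)^{-1},\qquad {\det}_+H=\mathbf 1_{\{H\ge0\}}\det H .$$
By equivalence of norms, a polynomial $w$ of degree at most $d$ that is nonnegative on $[0,s]$ satisfies
$$\max_{[0,s]}w\le \frac{C_d}{s}\int_0^s w. \tag{1}$$

**Definition 1 (Regular Pair).** Let $\mu,\nu$ have finite first moments and densities $f,g$, and put $F=f-g$. The pair is *regular* if $F\in L^p_{\rm loc}$ for some $p>d$ and $\int|x|^d|F|<\infty$.

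For example, any two subgaussian laws with bounded densities form a regular pair.

**Definition 2 (Rays).** A *ray* of a 1-Lipschitz function $u$ is a maximal open segment, possibly unbounded, along which $u$ increases at unit speed. Let $R$ be the union of the rays. The ray through $x\in R$ is written
$$x_t=x+te(x),\qquad t\in\mathcal I(x)=(-\ell^-(x),\ell^+(x)),$$
where $e(x)$ is its unit direction. Set $R^s=\{x\in R:\ell^\pm(x)\ge s\}$.

We use the following standard facts about the ray decomposition; see [3, 4, 5, 6] and [7, Ch. 3–4].

**(R1)** Rays are disjoint and their endpoints form a null set. On $R$ we have $\nabla u=e$, and $e$ is $(C/s)$-Lipschitz on $R^s$.

**(R2)** Let $v^s(x)=\sup_y\{u(y)-|y-x|^2/(2s)\}-s/2$. Then $v^s+|x|^2/(2s)$ is convex, and $v^s\le u$ with equality on $R\cap\{\ell^+\ge s\}$. Almost everywhere on that set, the Alexandrov Hessian of $v^s$ equals the approximate differential $A$ of $e$. Applying this also to $-u$ shows that, a.e. on $R$, the matrix $A$ is symmetric, $Ae=0$, and $-\mathrm I/\ell^+\le A\le \mathrm I/\ell^-$.

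**(R3)** For each $t$, the map $x\mapsto x_t$ is injective on $\{x\in R:t\in\mathcal I(x)\}$ and has Jacobian $J(x,t)=J_{A(x)}(t)$. Moreover $A(x_t)=A(x)^{(t)}$ a.e. Lebesgue measure on $R$ disintegrates over rays $r$ as $\int j_r\,\mathcal H^1|_r\,dq(r)$, with $j_r(x_t)=j_r(x)J(x,t)$. For a.e. hyperplane with a given unit normal $\mathbf n$, the volume element on the rays crossing it is $|e(z)\cdot\mathbf n|\,J(z,t)\,dz\,dt$.

**(R4)** Let $\mu,\nu$ have densities and finite first moments. Let $u$ be a *potential*, that is, a 1-Lipschitz maximizer of $\int u\,d(\nu-\mu)$. A coupling is optimal exactly when it moves points forward along rays or leaves them fixed. Hence $F=0$ a.e. outside $R$, and on a.e. ray the *flux*
$$\Phi_x(t)=\int_{-\ell^-(x)}^tF(x_\tau)J(x,\tau)\,d\tau$$
is nonnegative and vanishes at both ends. The transport density is $a(x)=\Phi_x(0)$ on $R$ and zero elsewhere. It satisfies $\Phi_x(t)=a(x_t)J(x,t)$ and, for every optimal $\pi$ and Borel $\psi\ge0$,
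$$\int\psi a\,dx=\int\Big(\int_{[x,y]}\psi\,d\mathcal H^1\Big)d\pi(x,y). \tag{2}$$
In particular, $\int a=\mathsf W_1(\mu,\nu)$.

We also write
$$U_x(t)=\int_0^tf(x_\tau)J(x,\tau)\,d\tau,\qquad V_x(t)=\int_0^tg(x_\tau)J(x,\tau)\,d\tau,$$
so that $\Phi_x=a(x)+U_x-V_x$. When $a(x)>0$, let $\mathcal C(x)$ be the component of $\{\Phi_x>0\}$ containing $0$.

**Definition 3 (Monotone Map).** The *monotone plan* $\pi^\star$ couples the conditional laws on each ray in increasing order and fixes all other points. It is induced by
$$T(x)=x_{\delta(x)},\qquad \delta(x)=\min\{t\in\mathcal I(x):t\ge0,\ V_x(t)=a(x)\}.$$
We set $\delta(x)=0$ and $T(x)=x$ wherever this is undefined.

By the one-dimensional theory, $\pi^\star$ is the unique minimizer of $\int\sqrt{1+|x-y|^2}\,d\pi$ over $\mathcal O(\mu,\nu)$. In particular, it does not depend on $u$.

Section 3 states the deterministic results and Section 4 the statistical ones. The proofs are in Section 5.

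## 3 Stability of Optimal Plans

**Definition 4 (Bundle Discrepancy).** Let $L\ge1$. A Borel set $E\subset\mathbb B_L$ is an *$L$-bundle* if, for some 1-Lipschitz function, it is covered by rays of length at least $1/L$ and meets each ray in an interval. Set
$$\|h\|_{(L)}=\sup\Big\{\Big|\int_Eh\Big|:E\text{ is an $L$-bundle}\Big\}.$$

Boxes are bundles, and $\|h\|_{(L)}\le\|h\|_{L^1}$. Below, an index $k$ marks the objects associated with a pair $(\mu_k,\nu_k)$.

**Theorem 1 (Stability under Bundle Convergence).** *Let $(\mu,\nu)$ be regular. Let $\mu_k\to\mu$ and $\nu_k\to\nu$ in $\mathsf W_1$, with densities satisfying $\|f_k-f\|_{(L)}+\|g_k-g\|_{(L)}\to0$ for every $L$. Then:*

1. *$a_k\to a$ in $L^1(\mathbb R^d)$;*
2. *$\mathcal O(\mu_k,\nu_k)\to\mathcal O(\mu,\nu)$ in Hausdorff distance;*
3. *$\pi_k^\star\to\pi^\star$, and $T_k\to T$ in $\mu$-measure.*

The proof (Section 5.2) rests on the next result, proved in Section 5.1.

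**Proposition 1 (Convergence of Rays).** *Under the hypotheses of Theorem 1, let $u_k$ be potentials with $u_k(0)=0$. Along a subsequence, $u_k$ converges locally uniformly to a potential $u$ of $(\mu,\nu)$, and the following holds for a.e. $x$ with $a(x)>0$. We have $x\in R_k$ for large $k$, $e_k(x)\to e(x)$, and $A_k(x)\to A(x)$. Every compact subinterval of $\mathcal C(x)$ eventually lies in $\mathcal I_k(x)$, and on it $U^k_x\to U_x$ and $V^k_x\to V_x$ uniformly.*

Since $f*\varphi_\sigma\to f$ in $L^1$, Theorem 1 identifies all vanishing-noise limits.

**Corollary 1 (Vanishing Noise).** *For a regular pair, the conclusions of Theorem 1 hold for $(\mu*\mathcal N_\sigma,\nu*\mathcal N_\sigma)$ as $\sigma\to0$.*

Thus every optimal plan is a limit of smoothed optimal plans. Theorem 4 of [1] is stated for full sequences of arbitrarily chosen plans. For regular pairs and $\sigma\to0$, that form holds exactly when $\mathcal O(\mu,\nu)$ is a singleton. Choosing the monotone plans always gives full convergence.

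## 4 Empirical Approximation of Plans

Let $X_1,X_2,\ldots\sim\mu$ and $Y_1,Y_2,\ldots\sim\nu$ be independent, with empirical measures $\hat\mu_n,\hat\nu_n$. Fix deterministic $\sigma_n>0$ with $\sigma_n\to0$. Let $\mathcal O_n,\pi_n^\star,T_n,a_n$ be the objects associated with $(\hat\mu_n*\mathcal N_{\sigma_n},\hat\nu_n*\mathcal N_{\sigma_n})$.

**Theorem 2 (Sharp Smoothing Threshold).** *Let $(\mu,\nu)$ be regular.*

1. *If $n\sigma_n^{d-1}\to\infty$, then almost surely $\mathcal O_n\to\mathcal O(\mu,\nu)$ in Hausdorff distance, $\pi_n^\star\to\pi^\star$, $T_n\to T$ in $\mu$-measure, and $a_n\to a$ in $L^1$.*
2. *Suppose $n\sigma_n^{d-1}$ is bounded along an infinite set $\mathsf N\subset\mathbb N$. Then almost surely, every cluster point $\pi$ of plans $\pi_n\in\mathcal O_n$, $n\in\mathsf N$, satisfies*
$$\pi\{(x,y):y=S(x)\ne x\}=0\quad\text{for every Borel map }S.$$

*Consequently, if $\mu\ne\nu$, each of $\pi_n^\star\to\pi^\star$ and $\mathcal O_n\to\mathcal O(\mu,\nu)$ holds, almost surely or in probability, if and only if $n\sigma_n^{d-1}\to\infty$.*

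Part 2 excludes every rule for choosing among the optimal plans. Its proof (Section 5.4) needs only densities and first moments. Part 1 follows from Theorem 1, the a.s. convergence $\mathsf W_1(\hat\mu_n*\mathcal N_{\sigma_n},\mu)\le\mathsf W_1(\hat\mu_n,\mu)+\sigma_n\sqrt d\to0$, and the next lemma, proved in Section 5.3.

**Lemma 1 (Uniform Law on Bundles).** *If $\mu$ has a density $f$ and $n\sigma_n^{d-1}\to\infty$, then almost surely $\|\hat\mu_n*\varphi_{\sigma_n}-f\|_{(L)}\to0$ for every $L$.*

In the range $n^{-1/(d-1)}\ll\sigma_n\ll n^{-1/d}$, the smoothed sample concentrates on sets of vanishing volume, so $\|\hat\mu_n*\varphi_{\sigma_n}-f\|_{L^1}\to2$. Nevertheless, $T_n$ is accurate at a fresh point drawn from $\mu$.

## 5 Proofs

### 5.1 Proof of Proposition 1

We pass to subsequences freely. By Arzelà–Ascoli, $u_k\to u$ locally uniformly. Convergence of the marginals in $\mathsf W_1$ shows that $u$ is a potential and that cluster points of optimal plans are optimal. By (2), $a_k\,dx\to a\,dx$ vaguely.

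A limit of segments on which $u_k$ has unit slope is such a segment for $u$. Hence
$$x\in R_k^s\text{ for infinitely many }k\ \Longrightarrow\ x\in R\text{ and }e_k(x)\to e(x)\text{ along those }k. \tag{3}$$
We write $x_t^k=x+te_k(x)$.

**Lemma 2 (Integrals along Rays).** *Along a subsequence, for a.e. $x\in R$, every $s>0$ and every compact interval $\mathsf i\subset\mathcal I(x)$ containing $0$,*
$$\mathbf 1_{R_k^s}(x)\sup_{t\in\mathsf i\cap\mathcal I_k(x)}\Big|U_x^k(t)-\int_0^tf(x_\tau)J_k(x,\tau)\,d\tau\Big|\to0 .$$
*The same holds for $V^k$ and $g$.*

*Proof.* By diagonal extraction, it suffices to prove convergence in $L^1(R\cap\mathbb B_N)$ for integers $N$, with $s=1/N$ and $\mathsf i=\{t:|t|\le N,\ (1+1/N)t\in\mathcal I(x)\}$.

We first replace $f_k(x^k_\tau)$ by $f(x^k_\tau)$. For a ray $r$ of $u_k$ of length at least $1/N$, let $\Delta(r)$ be the supremum of $|\int(f_k-f)j_r\,d\mathcal H^1|$ over subintervals of $r\cap\mathbb B_{2N}$. Intervals cut out by rational levels of $u_k$ suffice, so nearly maximizing intervals can be chosen measurably. Sorting them by the sign of the integral gives two bundles. Thus $\int\Delta\,dq_k\le2\|f_k-f\|_{(2N)}$. The replacement error at $x\in r$ is at most $\Delta(r)/j_r(x)$. Its integral over $R_k^s\cap\mathbb B_N$ is at most $2N\int\Delta\,dq_k\to0$.

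It remains to show that
$$\int_{R\cap R_k^s\cap\mathbb B_N}\int_{\mathsf i\cap\mathcal I_k(x)}|f(x^k_\tau)-f(x_\tau)|\,J_k(x,\tau)\,d\tau\,dx\to0 .$$
On this domain $J_k\le(1+N^2)^d$ and $J\ge(N+1)^{-d}$. By (R3), the expression is at most $C_N\|f\|_{L^1}$ for any integrable $f$. For $f\in C_c$ it tends to zero by (3). Density of $C_c$ in $L^1$ finishes the proof. ∎

To record possible oscillations, we use the state space
$$\Omega=\{\omega=(H,\ell^-,\ell^+):\ \ell^\pm\in(0,\infty],\ H=H^\top,\ -\mathrm I/\ell^+\le H\le\mathrm I/\ell^-\}.$$
It is exhausted by the compact sets $\{\ell^\pm\ge s\}$. For $-\ell^-<t<\ell^+$, put $\omega^{(t)}=(H^{(t)},\ell^-+t,\ell^+-t)$.

Let $\omega_k=(A_k,\ell_k^-,\ell_k^+)$ on $R_k$, and let $\omega_k$ be the point at infinity elsewhere. The fundamental theorem on Young measures [16] gives a subsequence and subprobability measures $\mathcal Y_x$ on $\Omega$ such that
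$$\int_Kh(x,\omega_k(x))\,dx\to\int_K\int h(x,\omega)\,d\mathcal Y_x(\omega)\,dx .$$
Here $K$ is any bounded Borel set, and $h$ is bounded, measurable in $x$, continuous in $\omega$, and zero for $\omega$ outside a compact set. We need three properties of $\mathcal Y$.

**Lemma 3 (Rays Do Not Collapse).** *$\mathcal Y_x(\Omega)=1$ for a.e. $x$ with $F(x)\neq0$.*

*Proof.* Let $G_k^s$ be the union of the rays of $u_k$ of length at least $s$. We may assume that $\mathbf 1_{G_k^s}\to\theta_s$ weakly-$*$ for rational $s\le1$. As $s\downarrow0$, $\theta_s$ increases to some $\theta$.

Let $D$ be a box. Each ray has zero $F_k$-mass, and $F_k=0$ a.e. outside $R_k$. Therefore
$$\Big|\int_{D\setminus G_k^s}F_k\Big|\le(\mu_k+\nu_k)\{\operatorname{dist}(\cdot,\partial D)\le s\}.$$
Both $D$ and $D\cap G_k^s$ are bundles, so replacing $F_k$ by $F$ on the left costs $o(1)$. Letting $k\to\infty$ and then $s\to0$ gives $\int_D(1-\theta)F=0$. Hence $\theta=1$ a.e. on $\{F\ne0\}$.

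Applying (1) to $j_r$ on the end pieces of length $s$ gives, for $s'<s$,
$$|D\cap G_k^s\setminus R_k^{s'}|\le C_D\,s'/s. \tag{4}$$
Thus $\int_D\mathcal Y_x(\Omega)\,dx\ge\limsup_k|D\cap R_k^{s'}|\ge\int_D\theta_s-C_Ds'/s$. Letting $s'\to0$ and then $s\to0$ shows that $\mathcal Y_x(\Omega)\ge\theta(x)$ a.e. ∎

**Lemma 4 (Propagation).** *Fix $t>0$. For a.e. $x\in R$ with $t\in\mathcal I(x)$, and all Borel $\psi\ge0$,*
$$\int_{\{\ell^+>t\}}\psi(\omega^{(t)})J_H(t)\,d\mathcal Y_x\le J(x,t)\int\psi\,d\mathcal Y_{x_t}, \tag{5}$$
$$\int\Big(\int_0^{t\wedge\ell^+}F(x_\tau)J_H(\tau)\,d\tau\Big)_+d\mathcal Y_x\le\Phi_x(t). \tag{6}$$

*Proof.* Suppose that $b_k\ge0$, that $b_k\,dx\to b\,dx$ vaguely, and that a test function $h\ge0$ as above satisfies, a.e. on $\{x\in R:t\in\mathcal I(x)\}$,
$$h(x,\omega_k(x))\le\mathbf 1_{\{t\in\mathcal I_k(x)\}}\,b_k(x^k_t)J_k(x,t)+o(1). \tag{7}$$
Let $K$ be a compact subset of that set on which $e$ is continuous, and let $K_t=\{x_t:x\in K\}$. By (3), the points of $K$ with $h(x,\omega_k(x))\ne0$ and $|x_t^k-x_t|>\varepsilon$ have measure tending to zero. On the remaining points where $h\ne0$, change variables by (R3). This bounds $\limsup_k\int_Kh(x,\omega_k(x))\,dx$ by the integral of $b$ over the closed $\varepsilon$-neighborhood of $K_t$. Letting $\varepsilon\to0$ gives
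$$\int_K\int h\,d\mathcal Y_x\,dx\le\int_{K_t}b=\int_Kb(x_t)J(x,t)\,dx .$$
Since $K$ is arbitrary, $\int h\,d\mathcal Y_x\le b(x_t)J(x,t)$ a.e.

For (5), take nonnegative $\psi\in C_c(\Omega)$, $b_k=\psi(\omega_k)$, and $h=\chi(\omega)\psi(\omega^{(t)})J_H(t)$. Let the continuous compactly supported cutoff $\chi$ increase to $\mathbf 1_{\{\ell^+>t\}}$. A countable dense family of $\psi$ gives the inequality between measures.

For (6), take $b_k=a_k$, and let $h$ be the integrand of (6), truncated and multiplied by a cutoff. Then (7) follows from Lemma 2, because
$$(U^k_x-V^k_x)(t\wedge\ell^+_k)\le\Phi^k_x(t\wedge\ell_k^+)=\mathbf 1_{\{t<\ell_k^+\}}a_k(x_t^k)J_k(x,t).$$
Monotone convergence removes the truncation and the cutoff. ∎

**Lemma 5 (Contact Inequality).** *For a.e. $x\in R$ the following holds. If $\mathcal Y_x\{\ell^+>s\}=1$ for some $s>0$, then for every symmetric $Z>A(x)$,*
$$\int{\det}_+(Z-H)\,d\mathcal Y_x\ge\det(Z-A(x)).$$

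*Proof.* We may take $s<\ell^+(x)$ rational and, by continuity, $Z$ rational. The functions $v_k^s$ of (R2) converge locally uniformly to $v^s$. We may assume that $v^s$ has a second-order expansion at $x$ with Hessian $A(x)$.

Put $w(z)=\frac12(z-x)^\top Z(z-x)-v^s(z)$, and define $w_k$ likewise from $v_k^s$. Fix $\varepsilon\in(0,1)$. For small $\rho$ and all $|\xi|\le(1-\varepsilon)\rho$, the function
$$z\mapsto w(z)-\big(\nabla w(x)+(Z-A(x))\xi\big)\cdot z$$
exceeds its value at $x+\xi$ by at least $c\varepsilon^2\rho^2$ on $\partial B(x,\rho)$. Its minimum over the ball therefore stays interior when $w$ is replaced by a fine mollification of $w_k$, for large $k$. At such a minimum the Hessian is nonnegative. The area formula for the gradient now gives
$$\int_{B(x,\rho)}{\det}_+(Z-D^2v_k^s)\ge(1-\varepsilon)^d\det(Z-A(x))\,|B(x,\rho)| .$$
We removed the mollification by dominated convergence: the Hessians converge a.e., and the integrands are at most $C=(\|Z\|+1/s)^d$.

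Let $0\le\chi\le1$ be continuous with compact support in $\{\ell^+>s\}$. By (R2), the integrand is a.e. at most $\chi(\omega_k)\det_+(Z-A_k)+C(1-\chi(\omega_k))$. Let $k\to\infty$, and then let $\rho\to0$ using Lebesgue differentiation. Finally let $\varepsilon\to0$ and $\chi\uparrow\mathbf 1_{\{\ell^+>s\}}$ along a fixed sequence. ∎

We now prove that, for a.e. $x$ with $a(x)>0$ and $\mathcal C(x)=(\alpha,\beta)$,
$$\mathcal Y_x\{H=A(x),\ \ell^-\ge|\alpha|,\ \ell^+\ge\beta\}=1. \tag{8}$$
Abbreviate $A=A(x)$, $\Phi=\Phi_x$ and $F(t)=F(x_t)$. Then $\Phi'=FJ_A$, and $\Phi$ is positive on $(\alpha,\beta)$ and vanishes at both ends.

Call $t_0\in(\alpha,0)$ *typical* if it is a Lebesgue point of $F(\cdot)$ and the point $y=x_{t_0}$ satisfies the following: $A(y)=A^{(t_0)}$, the conclusions of Lemmas 3 and 5, inequality (5) with $t=-t_0$, and inequality (6) for all positive rational $t\in\mathcal I(y)$. By (R3) and Fubini, we may assume that a.e. $t_0$ is typical.

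**Step 1: the balance polynomial.** We may also assume that
$$\kappa(t)=\int_\alpha^t|F(\tau)|(1+|\tau|)^d\,d\tau$$
is finite at $t=\beta$. Indeed, by regularity, $|F|^pJ_A$ is integrable on bounded parts of a.e. ray, and $|F|(1+|t|)^dJ_A$ is integrable on the whole ray. At a finite end of the ray, $J_A$ vanishes to order at most $d-1$. Since $p>d$, $J_A^{-1/(p-1)}$ is integrable there, and Hölder's inequality applies. Toward an infinite end, $J_A\ge1$ by (R2).

Thus $G(H)=\int_\alpha^\beta FJ_H\,dt$ is a polynomial in $H$, and $G(A)=0$. Let $P(t)=t(\mathrm I+tA)^{-1}$. Then $P'=(\mathrm I+tA)^{-2}>0$, and $J_AP$ is a polynomial of degree at most $d$. Fubini's theorem on each side of $0$ gives
$$M:=\int_\alpha^\beta\Phi P'\,dt=-\int_\alpha^\beta FJ_AP\,dt .$$
So $M$ is finite and positive definite, it commutes with $A$, and
$$G(A+B)=-\operatorname{tr}(MB)+O(\|B\|^2)\qquad(B\to0). \tag{9}$$

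We also have
$$H\le A,\quad H\neq A,\quad \mathrm I+tH>0\text{ on }(\alpha,\beta)\quad\Longrightarrow\quad G(H)>0. \tag{10}$$
To see this, note that $(\log J_H)'=\sum_i\lambda_i/(1+t\lambda_i)$ is strictly increasing in each eigenvalue $\lambda_i$ of $H$. Hence $w=J_H/J_A$ has $w'<0$, and Fubini gives $G(H)=\int FJ_A(w-1)=-\int\Phi w'>0$.

**Step 2: a comparison ray.** Fix $\Lambda\ge1$. For $t_0$ near $\alpha$, put
$$\eta=\Phi(t_0),\qquad Q=\Lambda\eta M^{-1},\qquad \hat A=A+Q .$$
Since $\|P(t)\|$ increases as $t$ decreases from $0$, we have $\eta\|P(t_0)\|\le\int_\alpha^{t_0}|F|J_A\|P\|\to0$ as $t_0\downarrow\alpha$. Hence $\mathrm I+t\hat A=(\mathrm I+tA)(\mathrm I+P(t)Q)$ is positive definite on $[t_0,\beta)$. Also $|J_{\hat A}-J_A|\le c_1\eta(1+|t|)^d$, with $c_1$ independent of $t_0$. Therefore
$$\Psi(t):=\int_{t_0}^tFJ_{\hat A}\ \ge\ \Phi(t)-\eta-c_1\eta\,(\kappa(t)-\kappa(t_0)). \tag{11}$$

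The function $\zeta=\log\Phi-c_1\kappa$ is locally absolutely continuous and tends to $-\infty$ at $\alpha$. For a level $\lambda<\zeta(0)$, choose $t_0$ to be the last time before $0$ at which $\zeta=\lambda$. A locally absolutely continuous function maps null sets, and the zero set of its derivative, to null sets. So for a.e. $\lambda$, the time $t_0$ is typical and $\zeta'(t_0)>0$, which forces $F(t_0)>0$. From now on, $t_0\downarrow\alpha$ through such times.

On $(t_0,0]$ we have $\Phi(t)>\eta\,e^{c_1(\kappa(t)-\kappa(t_0))}$, so $\Psi>0$ there by (11). Also $\Psi\ge\Phi-O(\eta)$ on $[t_0,\beta)$. We can thus choose $t_1\in(0,\beta)$, with $t_1\to\beta$ as $t_0\downarrow\alpha$, such that $\Psi>0$ on $(t_0,t_1]$.

**Step 3: contact states have long rays.** Let $y=x_{t_0}$. By Lemma 3, $\mathcal Y_y$ is a probability measure. Apply (6) at $y$, let $t\uparrow\beta-t_0$, and use Fatou's lemma. For $\mathcal Y_y$-a.e. state $\tilde\omega=(\tilde H,\tilde\ell^-,\tilde\ell^+)$, we obtain
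$$\int_{t_0}^bF(t)J_{\tilde H}(t-t_0)\,dt\le0,\qquad b=\beta\wedge(t_0+\tilde\ell^+). \tag{12}$$
Since $t_0$ is a Lebesgue point with $F(t_0)>0$, inequality (1) makes this integral positive whenever $\tilde\ell^+\le s$, for some $s>0$ independent of the state. So $\mathcal Y_y\{\tilde\ell^+>s\}=1$, and Lemma 5 applies at $y$ with $Z=\hat A^{(t_0)}>A^{(t_0)}$.

Consider a state that satisfies (12) and $\tilde H\le Z$. We have $J_{\hat A}(t)=J_{\hat A}(t_0)J_Z(t-t_0)$. As in (10), the ratio $w(t)=J_{\tilde H}(t-t_0)/J_{\hat A}(t)$ is therefore positive and nonincreasing on $[t_0,b)$. If $b\le t_1$, the integral in (12) equals
$$w(b)\Psi(b)-\int_{t_0}^b\Psi w'>0,$$
a contradiction. Hence $b>t_1$, and the state $\omega=\tilde\omega^{(-t_0)}=(H,\ell^-,\ell^+)$ is defined. Inversion reverses the order of positive definite matrices, so $H\le\hat A$. Thus $\omega$ belongs to
$$\Gamma=\Big\{H\le\hat A,\ \ \ell^-\ge|t_0|,\ \ \ell^+\ge t_1,\ \ \int_{t_0}^{\beta\wedge\ell^+}FJ_H\le0\Big\}.$$

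The identity $Z-\tilde H=(\mathrm I+t_0H)^{-1}(\hat A-H)(\mathrm I+t_0\hat A)^{-1}$, and its analogue with $A$ in place of $H$, give
$$\frac{\det(Z-\tilde H)}{\det(Z-A(y))}=\frac{\det(\hat A-H)}{\det Q}\cdot\frac{J_{\tilde H}(-t_0)}{J(y,-t_0)} .$$
The last factor is exactly the weight in (5). Lemma 5 followed by (5) therefore yields
$$\int_\Gamma\frac{\det(\hat A-H)}{\det Q}\,d\mathcal Y_x\ge1. \tag{13}$$

**Step 4: contact states carry almost all the mass.** All estimates in this step are uniform on $\Gamma$ as $t_0\downarrow\alpha$. Write $B=H-A$, which is bounded because $-\mathrm I/t_1\le H\le\mathrm I/|t_0|$. With $b=\beta\wedge\ell^+$,
$$0\ge\Phi(b)-\eta+\int_{t_0}^bF(J_H-J_A)\ge-\eta+G(H)-C\|B\|\big(\kappa(t_0)+\kappa(\beta)-\kappa(t_1)\big).$$
So $G(H)\le\eta+o(1)\|B\|$.

Any limit point $H_\infty$ of such matrices satisfies $H_\infty\le A$, $G(H_\infty)\le0$, and $\mathrm I+tH_\infty>0$ on $(\alpha,\beta)$. By (10), $H_\infty=A$. Hence $B\to0$ uniformly, and (9) gives
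$$-\operatorname{tr}(MB)\le\eta+o(1)\|B\| .$$
Since $Q-B\ge0$, it follows that
$$c\|Q-B\|\le\operatorname{tr}\big(M(Q-B)\big)\le(\Lambda d+1)\eta+o(1)\|B\| .$$
Thus $\|B\|=O(\eta)$, and eventually $-\operatorname{tr}(MB)\le2\eta$. By the arithmetic–geometric mean inequality,
$$\frac{\det(Q-B)}{\det Q}\le\Big(1-\frac{\operatorname{tr}(MB)}{\Lambda\eta d}\Big)^d\le e^{2/\Lambda}.$$
Now (13) gives $\mathcal Y_x(\Gamma)\ge e^{-2/\Lambda}$.

For any $\varepsilon>0$ and $\alpha<t'<0<t''<\beta$, the set $\{\|H-A\|\le\varepsilon,\ \ell^-\ge|t'|,\ \ell^+\ge t''\}$ eventually contains $\Gamma$. As $\Lambda$ is arbitrary, each such set has $\mathcal Y_x$-measure one. This proves (8).

By (8), the distance from $\omega_k(x)$ to the compact set in (8), in a metric on the compactification of $\Omega$, tends to zero locally in measure on $\{a>0\}$. Along a subsequence it tends to zero a.e. Together with (3) and Lemma 2, this proves the proposition. ∎

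### 5.2 Proof of Theorem 1

It suffices to prove each conclusion along a further subsequence of an arbitrary subsequence. We may therefore use Proposition 1.

**Transport densities.** For a.e. $x$ with $a(x)>0$ and every $t\in\mathcal C(x)$, nonnegativity of the flux gives
$$a_k(x)\ge V_x^k(t)-U_x^k(t)\to a(x)-\Phi_x(t).$$
Letting $t$ tend to an end of $\mathcal C(x)$ shows that $\liminf a_k\ge a$ a.e. Since $\int a_k=\mathsf W_1(\mu_k,\nu_k)\to\int a$, we get $a_k\to a$ in $L^1$. We may assume that the convergence also holds a.e. Then $\Phi_x^k\to\Phi_x$ locally uniformly on $\mathcal C(x)$.

**Optimal plans.** Cluster points of optimal plans are optimal. By compactness, it remains to approximate a given $\pi\in\mathcal O(\mu,\nu)$. Let $\pi^\circ$ be its restriction to $\{x\ne y\}$.

Call a measure $\gamma_k$ on forward pairs along the rays of $u_k$ *admissible* if it meets two conditions on a.e. ray. Its marginals are dominated by those of $\mu_k,\nu_k$, and the mass it moves across each point is at most the flux there. The leftover marginals on the ray then have equal mass and nonnegative flux, so their monotone coupling moves forward. Hence $\gamma_k\le\pi_k$ for some optimal $\pi_k$.

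It is enough to construct admissible $\gamma_k\to\pi^\circ$ weakly. Any cluster point of $\pi_k$ then dominates $\pi^\circ$ and has the same cost as $\pi$. It agrees with $\pi$ off the diagonal, and the marginals force agreement on the diagonal.

Almost every pair under $\pi^\circ$ lies in a single component of positive flux on a ray. Choose coordinate hyperplanes at a countable dense set of heights, on which (R3) for $u$ and all $u_k$, and the convergences above, hold $\mathcal H^m$-a.e. Assign each component to the first hyperplane it crosses transversally.

Fix $\varepsilon\in(0,1)$. By inner regularity and the theorems of Lusin and Egorov, there are finitely many disjoint compact sets $\{z_t:z\in K_i,\ t\in\mathsf i_i\}$ with the following properties.

- Each $K_i$ is a compact subset of a chosen hyperplane, with normal $\mathbf n_i$. On $K_i$, the field $e$ is continuous and transversal, and $e_k\to e$ uniformly.
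- Each $\mathsf i_i\ni0$ is a compact interval. For all $z\in K_i$ and all large $k$, it lies in $\mathcal C(z)\cap\mathcal I_k(z)$.
- All but $\varepsilon$ of the mass of $\pi^\circ$ is on pairs lying in a common segment $\{z_t:t\in\mathsf i_i\}$.

Write this part of $\pi^\circ$ as $\sum_i\int_{K_i}|e\cdot\mathbf n_i|\,\gamma_z\,dz$. In the coordinate $t$, the measure $\gamma_z$ has marginals at most $dU_z,dV_z$ and flux at most $\Phi_z$. Divide $\mathsf i_i$ into $N$ equal consecutive intervals $D_1,\dots,D_N$, and set
$$\gamma^k_z=(1-\varepsilon)\sum_{j<l}\gamma_z(D_j\times D_l)\,\frac{dU_z^k|_{D_j}}{dU_z^k(D_j)}\otimes\frac{dV_z^k|_{D_l}}{dV_z^k(D_l)},$$
omitting terms with zero coefficient. For fixed $z,N$ and large $k$, this is well defined and has marginals at most $dU^k_z,dV_z^k$. Its flux at $t\in D_j$ is at most
$$(1-\varepsilon)\big(\Phi_z(t)+dU_z(D_j)+dV_z(D_j)\big).$$
Since $\min_{\mathsf i_i}\Phi_z>0$, this is below $\Phi_z^k(t)$ throughout $\mathsf i_i$ once $N$, and then $k$, is large. Replace $\gamma_z^k$ by zero for those $z$ at which a constraint fails.

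Place $\gamma_z^k$ on the ray of $u_k$ through $z$, and let $\gamma_k=\sum_i\int_{K_i}|e_k\cdot\mathbf n_i|\,\gamma^k_z\,dz$. For large $k$, the segments used are disjoint. Within one $K_i$ this holds because a ray crosses the hyperplane only once. For different $i$ it holds because $e_k\to e$ uniformly and the compact sets are disjoint. So $\gamma_k$ is admissible.

Letting $k\to\infty$, then $N\to\infty$, then $\varepsilon\to0$, dominated convergence gives $\gamma_k\to\pi^\circ$ against bounded Lipschitz functions. A diagonal choice proves Part 2.

**Monotone plans.** By Part 2, some optimal plans $\pi_k$ converge to $\pi^\star$. The secondary cost $\int\sqrt{1+|x-y|^2}\,d\pi$ is $\mathsf W_1$-continuous, and it is no larger at $\pi_k^\star$ than at $\pi_k$. Every cluster point of $\pi_k^\star$ therefore minimizes it over $\mathcal O(\mu,\nu)$, and so equals $\pi^\star$.

**Monotone maps.** The conditional laws on rays have no atoms. On each ray, a distribution function has only countably many flat levels, and the set of positive flux has only countably many components. Hence, for $\mu$-a.e. $x\in R$, we have $V_x(t)>a(x)$ for $t>\delta(x)$, and $\delta(x)\in\mathcal C(x)$ if $a(x)>0$. On $\{a>0\}$, convergence of $V_x^k$, $a_k(x)$ and $e_k(x)$ then gives $T_k\to T$ $\mu$-a.e.

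On $\{a=0\}$, we have $T(x)=x$ and $a_k(x)\to0$. Suppose that $x\in R_k^s$ and $\delta_k(x)>\varepsilon$ for infinitely many $k$. Then $x\in R$, and $V_x^k(t)\le a_k(x)\to0$ along those $k$ for small $t>0$. Since $J_k\ge2^{-d}$ on $[0,s/2]$, Lemma 2 gives $V_x(t)=0$, which happens only on a $\mu$-null set. Finally, by (4), the set $\{\delta_k>\varepsilon\}\setminus R_k^s$ has measure $O(s/\varepsilon)$ in each box. Letting $s\to0$ completes the proof. ∎

### 5.3 Proof of Lemma 1

Both halves of Theorem 2 use the following count, a form of the Kolmogorov–Tikhomirov entropy bound [17].

**Lemma 6 (Counting Ray Fields).** *Fix $L\ge1$, a hyperplane $\mathsf H$, and $h\in(0,1]$. Cover $\mathsf H\cap\mathbb B_L$ by a cubical grid in $\mathsf H$ of at most $Ch^{-m}$ cells $\mathsf c$, with side $h$ and centers $z_{\mathsf c}$. There is a list of at most $\exp(Ch^{-m})$ families of bounded vectors $(e_{\mathsf c})$ with the following property. For every 1-Lipschitz $u$, some family satisfies $|e(z)-e_{\mathsf c}|\le Ch$ for all $\mathsf c$ and all $z\in\mathsf c\cap R^{1/L}$. Here $C=C(L,d)$.*

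*Proof.* By (R1), $e|_{R^{1/L}}$ extends to a bounded $C$-Lipschitz field. Round its values at the centers to $h\mathbb Z^d$. There are $O(h^{-d})$ choices for the first cell, and $O(1)$ choices for each further cell given a neighbor. ∎

Write $\sigma=\sigma_n$, and let $C$ depend only on $L$ and $d$. Since $f*\varphi_\sigma\to f$ in $L^1$, it suffices to show that $\int\mathbf 1_E*\varphi_\sigma\,d(\hat\mu_n-\mu)\to0$ uniformly over $L$-bundles $E$.

A ray meeting $E$ contains a segment of length $1/L$ inside $\mathbb B_{L+1}$. The middle third of that segment lies in $R^{1/(3L)}$ and crosses a coordinate hyperplane with height in $(4L\sqrt d)^{-1}\mathbb Z$. Assigning each ray to one such hyperplane splits $E$ into at most $C$ pieces. So we may fix $\mathsf H$ and assume that
$$E=\{z+te(z):z\in E_0,\ t\in\mathsf i(z)\},\qquad E_0\subset\mathsf H\cap\mathbb B_{3L}\cap R^{1/(3L)},$$
with intervals $\mathsf i(z)\subset[-3L,3L]$. This parametrization is injective. Its Jacobian $j(z,t)$ is the absolute value of a polynomial in $t$ of degree at most $m$, with coefficients bounded by $C$. Thus
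$$\mathbf 1_E*\varphi_\sigma(x)=\int_{E_0}\int_{\mathsf i(z)}\varphi_\sigma(x-z-te(z))\,j(z,t)\,dt\,dz .$$

Fix $\varepsilon\in(0,1)$, and apply Lemma 6 with $3L$ and $h=\varepsilon\sigma$. The profiles
$$W_{\mathsf c}(t)=h^{-m}\int_{\mathsf c\cap E_0}j(z,t)\mathbf 1_{\mathsf i(z)}(t)\,dz$$
have supremum and total variation at most $C$. Each is therefore enclosed in a bracket $0\le W_{\mathsf c}^-\le W_{\mathsf c}\le W_{\mathsf c}^+\le C$ on $[-3L,3L]$, with $\int(W_{\mathsf c}^+-W_{\mathsf c}^-)\le\varepsilon$. These brackets come from a finite list depending only on $\varepsilon,L,d$.

Let $\varphi^+(x)$ and $\varphi^-(x)$ be the supremum and infimum of $\varphi_\sigma$ on $B(x,Ch)$. By scaling, $\int(\varphi^+-\varphi^-)\le C\varepsilon$. The functions
$$\psi^\pm(x)=1\wedge\Big(h^m\sum_{\mathsf c}\int W^\pm_{\mathsf c}(t)\,\varphi^\pm(x-z_{\mathsf c}-te_{\mathsf c})\,dt\Big)$$
satisfy $\psi^-\le\mathbf 1_E*\varphi_\sigma\le\psi^+$ and $\int(\psi^+-\psi^-)\,dx\le C\varepsilon$.

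As $E$ varies, these pairs range over a deterministic list of size $\exp(C_\varepsilon\sigma^{-m})=e^{o(n)}$. By Hoeffding's inequality and Borel–Cantelli, $\int\psi^\pm\,d(\hat\mu_n-\mu)\to0$ almost surely, uniformly over the list. For any $\lambda>0$,
$$\int(\psi^+-\psi^-)\,d\mu\le C\lambda\varepsilon+\mu\{f>\lambda\}.$$
Letting $\varepsilon\to0$ and then $\lambda\to\infty$ proves Lemma 1, and with it Part 1 of Theorem 2. ∎

### 5.4 Proof of Theorem 2, Part 2

Let $h=n^{-1/m}$, so that $\sigma_n\le C_0h$ for $n\in\mathsf N$. Fix an integer $L$, a coordinate hyperplane $\mathsf H$ at rational height, and a rational $\eta\in(0,1)$. Let $D$ be the open set of pairs $(x,y)$ with $|x|,|y|<L$ that lie on opposite sides of $\mathsf H$, each at distance greater than $1/L$ from it.

We claim that there is $\varepsilon>0$ such that, for every continuous map $S$, almost surely for all large $n\in\mathsf N$,
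$$\sup_{\pi_n\in\mathcal O_n}\pi_n\big(D\cap\{|y-S(x)|<\varepsilon\}\big)\le4\eta. \tag{14}$$

Choose $\rho$ so that a standard Gaussian vector has norm above $\rho$ with probability at most $\eta$. For each family in Lemma 6, let $\mathcal T_{\mathsf c}$ be the $C_1h$-neighborhood of $\{z_{\mathsf c}+te_{\mathsf c}:|t|\le2L\}$, where $C_1$ is large in terms of $L,d,C_0,\rho$. There are at most $e^{Cn}$ families, each with at most $Cn$ tubes. A tube has volume at most $C/n$, and its intersection with a ball of radius $2\varepsilon$ has volume at most $C\varepsilon/n$.

For a given family, let $E_1$ be the set of points lying in more than $N$ tubes, and let
$$E_2=\bigcup\big\{\mathcal T_{\mathsf c}\cap B(S(X_i),2\varepsilon):\ i\le n,\ X_i\in\mathcal T_{\mathsf c}\setminus E_1\big\}.$$
Then $|E_1|\le C/N$ and $|E_2|\le CN\varepsilon$.

A set of probability at most $\theta$ contains $\eta n$ or more of $n$ independent samples with probability at most $2^n\theta^{\eta n}$. Choose $\theta$ so that $e^{Cn}2^n\theta^{\eta n}\le2^{-n}$. By absolute continuity, we can choose $N$ and then $\varepsilon$, independently of $S$, so that $\mu(E_1)\le\theta$ and $\nu(E_2)\le\theta$ always hold. The set $E_1$ is deterministic, and $E_2$ is independent of the $Y_j$. By a union bound and Borel–Cantelli, almost surely for all large $n\in\mathsf N$ and every family,
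$$\hat\mu_n(E_1)\le\eta,\qquad\hat\nu_n(E_2)\le\eta .$$

Fix such a sample and $\pi_n\in\mathcal O_n$. Take the family that Lemma 6 assigns to a potential of the smoothed pair. By gluing, we can realize $(x,y)\sim\pi_n$ as
$$x=X_i+\sigma_n\xi,\qquad y=Y_j+\sigma_n\xi',$$
where each of $i,j$ is uniform on $\{1,\dots,n\}$ and each of $\xi,\xi'$ is standard Gaussian.

Suppose that $(x,y)$ lies in the set in (14) and that $|\xi|,|\xi'|\le\rho$. The segment $[x,y]$ follows a ray and crosses $\mathsf H$ at a point of $R^{1/L}\cap\mathbb B_L$, in some cell $\mathsf c$. Hence $X_i,Y_j\in\mathcal T_{\mathsf c}$. For large $n$, uniform continuity of $S$ on bounded sets gives $|Y_j-S(X_i)|<2\varepsilon$. So $X_i\in E_1$ or $Y_j\in E_2$. Adding the four exceptional probabilities proves (14).

Almost surely, (14) holds for all the countably many choices of $L,\mathsf H,\eta$ and all polynomial maps $S$ with rational coefficients. The set in (14) is open, so the bound passes to every cluster point $\pi$. Any Borel map is within $\varepsilon$ of such a polynomial outside a set of $\mu$-measure $\eta$. Its graph therefore meets $D$ in a set of $\pi$-measure at most $5\eta$, and hence of measure zero. The sets $D$ cover $\{x\ne y\}$, which proves Part 2.

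Finally, if $\mu\ne\nu$, then $\pi^\star$ gives positive mass to $\{y=T(x)\ne x\}$. So almost surely $\liminf_{n\in\mathsf N}\operatorname{dist}(\pi^\star,\mathcal O_n)>0$. A set $\mathsf N$ as in Part 2 exists whenever $n\sigma_n^{d-1}\not\to\infty$, which gives the stated equivalence. ∎

## 6 Summary and Concluding Remarks

We showed that smoothed empirical plans recover the monotone solution of Monge's problem exactly when $n\sigma_n^{d-1}\to\infty$. Both directions reflect the same count: at resolution $\sigma$, there are $\exp(O(\sigma^{-(d-1)}))$ possible ray fields. Above the threshold, the sample is accurate along all of them at once, and Proposition 1 turns this into convergence of the transport. At or below it, the tubes contain too few samples for any ray field to match them according to a map.

The threshold is the same for every noise density with a finite first moment. Section 5.4 uses only tightness of the noise. Section 5.3 applies to continuous compactly supported kernels, and extends to all kernels by $L^1$ approximation.

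Our results do not give convergence rates, and they do not identify the limiting plans when $n\sigma_n^{d-1}$ has a finite limit. It is also open whether the positive half extends to all absolutely continuous marginals with finite first moments. Regularity is used only in Step 1 of Section 5.1, to make the balance polynomial finite.
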